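# Minimax estimation of the conditional distribution function when the law of the functional covariate is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the integrated risk for a Hölder conditional distribution function, given a covariate in a separable metric space. The law of the covariate is only known to belong to a class, and the data are $n$ pairs and $m$ further covariates without response. The class may be any convex class or, more generally, the set of two-component mixtures of an arbitrary family. Suppose that the covariates are recorded accurately with polynomially many bits, and that the rates are logarithmic, as is typical for functional data. We prove that the minimax risk then has the order of a sum of two terms. One is the worst minimax risk when the law is known. The other is the squared entropy number of order $n+m$ of the class, for a Wasserstein-type distance. We also compute the rate for exactly observed Lipschitz images of a Gaussian process, under polynomial eigenvalue decay and a tail condition. It follows that, in an infinite-dimensional Hilbert space and for Hölder exponent $\beta<1$, no estimator is minimax for all laws of the covariate simultaneously.

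**MSC subject classifications:** Primary 62G05; secondary 62C20, 62R10.
**Keywords and phrases:** Conditional cumulative distribution function, functional random variable, minimax estimation, unknown design, unlabelled data, metric entropy.

## 1. Introduction

In functional data analysis, the accuracy with which a real response $Y$ can be predicted from a curve $X$ depends heavily on the law $\mu$ of the curve. This law is rarely known. We ask how much of it must be learned in order to estimate the conditional cumulative distribution function (c.d.f.)
$$F^x(y)=\mathbb P(Y\le y\mid X=x).$$

Kernel estimators of $F$ were studied by Ferraty, Laksaci and Vieu [8]. Their risk bounds involve $\mu$ only through small ball probabilities. Chagny and Roche [5] replaced these probabilities by empirical ones and obtained a fully data-driven estimator. They also showed that the small ball rates are minimax at a fixed curve, in line with the bounds of Mas [15] for regression.

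The integrated risk behaves differently. The integrated lower bound of [5] assumes that the small ball probabilities are positive and comparable at all points of a ball (condition (14) there). This cannot hold in an infinite-dimensional space, where a ball contains infinitely many disjoint balls of equal radius.

Faster rates are in fact possible. Following Adcock, Maier and Parhi [1], Liu [14] considered Lipschitz regression on a known Gaussian covariate with eigenvalues of order $j^{-2a}$. The minimax squared risk is $(\ln n)^{-(2a+1)}$, whereas the small ball rate is $(\ln n)^{-(2a-1)}$. The estimator of [14] uses the law of $X$. For unknown laws, Meister [16] treats the worst case over all laws on a set of given entropy, and Bizeul and Klartag [4] treat log-concave laws on $\mathbb R^d$.

Learning theory has a parallel question. For a fixed law, a concept class is learnable exactly when it has finite covers (Benedek and Itai [3]). For a family of laws, uniformly bounded covers are not sufficient (Dudley et al. [7]). Hopkins et al. [10] place learnability strictly between two notions of estimating the law. Hu, Peale and Reingold [12] use a duality of metric entropies in a related problem. The value of unlabelled data has been examined under smoothness assumptions [13], under assumptions linking the target to the law [2], and for general concept classes [9]. To our knowledge, none of these works determines the minimax rate over a general class of laws.

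Our main result does so for Hölder conditional c.d.f.'s. Let $\mathcal P$ be the class of two-component mixtures of an arbitrary family of laws. For accurately digitized curves and logarithmic rates, we prove that
$$R_{n,m}(\mathcal P)\asymp \sup_{\mu\in\mathcal P}R_n(\mu)+b_{n+m}(\mathcal P)^2. \tag{1}$$
Here $R_n(\mu)$ is the minimax risk when $\mu$ is known, and $b_J(\mathcal P)$ is an entropy number of $\mathcal P$. The main difficulty is the lower bound. It says that one cannot predict well over $\mathcal P$ unless the law of the curves could itself be estimated to the same accuracy.

The paper is organized as follows. Section 2 defines the estimator and bounds its risk. Section 3 gives the lower bounds and the precise form of (1). Section 4 treats curves generated from a Gaussian process by an unknown Lipschitz map. The proofs are in Section 5.

## 2. Integrated risk when the law of the covariate is unknown

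### 2.1. Considered risks

The covariate takes values in a separable metric space $(\mathbb X,d)$. We fix $\beta\in(0,1]$, put $D=[0,1]$, and write $\|\cdot\|_D$ for the norm of $L^2(D)$. We consider two classes of conditional c.d.f.'s:

- $\mathcal F_\beta$, defined by $\|F^x-F^{x'}\|_D\le d(x,x')^\beta$, as in [5];
- its subclass $\mathcal F_\beta^\infty$, defined by $\sup_y|F^x(y)-F^{x'}(y)|\le d(x,x')^\beta$, in the spirit of [8].

Unless otherwise stated, $\mathcal F$ denotes either class. For a law $\mu$, let $\|F\|_\mu^2=\int\|F^x\|_D^2\,d\mu(x)$. For a real function $g$, $\|g\|_\mu$ is its norm in $L^2(\mu)$.

We observe independent pairs $(X_i,Y_i)$, $i\le n$, and further independent curves $X_{n+1},\dots,X_N$. All curves have law $\mu$, and
$$N=n+m,\qquad n\ge2,\qquad m\ge0.$$
For a nonempty class $\mathcal P$ of laws, set
$$R_{n,m}(\mathcal P)=\inf_{\widehat F}\ \sup_{\mu\in\mathcal P}\ \sup_{F\in\mathcal F}\ \mathbb E\|\widehat F-F\|_\mu^2 .$$
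The risks for a known law are $R_n(\mu)=R_{n,0}(\{\mu\})$ and $R_n^*(\mathcal P)=\sup_{\mu\in\mathcal P}R_n(\mu)$. A statistician who knows $\mu$ can simulate unlabelled curves, so $R_{n,m}(\mathcal P)\ge R_n^*(\mathcal P)$.

Curves are stored with finite precision. We describe this by a Borel *recording map* $Q:\mathbb X\to\mathbb X$. A *$Q$-estimator* uses the sample curves and the new curve $x$ only through their images by $Q$. The minimax risk over $Q$-estimators is $R^Q_{n,m}(\mathcal P)$. We write $\mu^Q$ for the law of $Q(X)$, and put
$$q^2=\sup_{\mu\in\mathcal P}\int \big(1\wedge d(x,Qx)^{2\beta}\big)\,d\mu(x).$$
Exact observation is the case $Q=\mathrm{id}$.

### 2.2. A distance between laws

Let $\mathcal L$ be the set of functions $g:\mathbb X\to[0,1]$ such that $|g(x)-g(x')|\le d(x,x')^\beta$. Define
$$\delta(\mu,\nu)=\sup_{g\in\mathcal L}\big|\,\|g\|_\mu-\|g\|_\nu\big| .$$
This distance lies between two Wasserstein distances (see Lemma 1):
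$$\tfrac14\sup_{g\in\mathcal L}\Big|\int g\,d(\mu-\nu)\Big|\le\delta(\mu,\nu)\le W_2(\mu,\nu)^\beta. \tag{2}$$

For real $J\ge1$, we use two entropy numbers.

- $e_J(\mu)$ is the infimum of the radii at which $\mathcal F$ can be covered, for $\|\cdot\|_\mu$, by at most $\exp(J)$ balls centred in $\mathcal F$.
- $b_J(\mathcal P)$ is the same quantity for the set $\mathcal P$ and the distance $\delta$.

### 2.3. Upper bound

Fix $J,J'\ge1$, and put $n_1=\lceil n/2\rceil$ and $Z_i=Q(X_i)$. The estimator has two steps. The first is a minimum distance selection in the manner of Yatracos [22].

*Step 1.* Take a net $\mu_1,\dots,\mu_K\in\mathcal P$ of radius at most $b_{J'}(\mathcal P)+1/n$, with $\ln K\le J'$. For each pair $(k,l)$, choose $g_{kl}\in\mathcal L$ such that
$$\big|\,\|g_{kl}\|_{\mu_k}-\|g_{kl}\|_{\mu_l}\big|\ge\delta(\mu_k,\mu_l)/2 .$$
Let $\widetilde\mu$ be the empirical law of $Z_{n_1+1},\dots,Z_N$. Select $\widehat k$ minimizing
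$$j\mapsto\max_{k,l}\big|\,\|g_{kl}\|_{\mu_j}-\|g_{kl}\|_{\widetilde\mu}\big| .$$

*Step 2.* For each $k$, take a net $\mathcal C_k\subset\mathcal F$ for $\|\cdot\|_{\mu_k}$, of radius at most $e_J(\mu_k)+1/n$ and with $\ln|\mathcal C_k|\le J$. Set $\widehat F^x=\widehat G^{Qx}$, where
$$\widehat G\in\operatorname*{argmin}_{G\in\mathcal C_{\widehat k}}\ \sum_{i\le n_1}\big\|\mathbf 1_{\{Y_i\le\cdot\}}-G^{Z_i}\big\|_D^2 .$$

**Theorem 1.** *There is a universal constant $C$ such that, for every class $\mathcal P$, every $Q$ and every $\mu\in\mathcal P$,*
$$\sup_{F\in\mathcal F}\mathbb E\|\widehat F-F\|_\mu^2\le C\Big(e_J(\mu)^2+b_{J'}(\mathcal P)^2+q^2+\frac Jn+\frac{J'}N\Big). \tag{3}$$
*For $J=4\lfloor\sqrt n\rfloor\ln(\lfloor\sqrt n\rfloor+1)$ and $J'=\sqrt N$, this gives*
$$\sup_{F\in\mathcal F}\mathbb E\|\widehat F-F\|_\mu^2\le C\Big(R_{\lfloor\sqrt n\rfloor}(\mu)+b_{\sqrt N}(\mathcal P)^2+q^2+\frac{\ln n}{\sqrt n}\Big). \tag{4}$$

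The first term of (4) is the minimax risk of the true law, not of the worst law in $\mathcal P$. Replacing $n$ by $\sqrt n$ changes a logarithmic rate only by a constant. The question is therefore whether the second term is necessary.

## 3. Minimax rates

### 3.1. Lower bounds

We write $\mathrm{KL}$ for the Kullback divergence. The next theorem makes no assumption on the geometry of the space.

**Theorem 2.** *Let $\eta\in(0,1]$, $w>0$ and $\kappa\ge1$. Let $(\mu_\theta)_{\theta\in\Theta}$ and $(\nu_{\theta\theta'})_{\theta,\theta'\in\Theta}$ be finite families of laws such that:*

*(a) $\delta(\mu_\theta,\mu_{\theta'})>\eta$ whenever $\theta\ne\theta'$;*

*(b) $\nu_{\theta\theta'}\ge w(\mu_\theta+\mu_{\theta'})$ as measures, for all $\theta,\theta'$;*

*(c) for some law $\pi$, all the divergences $\mathrm{KL}(\mu_\theta^Q\|\pi)$ and $\mathrm{KL}(\nu_{\theta\theta'}^Q\|\pi)$ are at most $\kappa$.*

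*If $\ln|\Theta|\ge3456\,\kappa^2N/\eta^4$, then every class $\mathcal P$ containing the laws $\nu_{\theta\theta'}$ satisfies*
$$R^Q_{n,m}(\mathcal P)\ge w\eta^2/12 .$$

To apply this to a whole class, we introduce the following assumption.

$H_{\rm mix}$ There is a family $\mathcal P_0$ such that $\mathcal P=\{t\mu+(1-t)\mu':\ \mu,\mu'\in\mathcal P_0,\ t\in[0,1]\}$.

The curves thus come from two unidentified populations, each with a law in $\mathcal P_0$. The family $\mathcal P_0$ is arbitrary. Every convex class satisfies $H_{\rm mix}$, with $\mathcal P_0=\mathcal P$.

**Proposition 1.** *Assume $H_{\rm mix}$, and suppose that $Q$ takes at most $\exp(\kappa)$ values, with $\kappa\ge1$. Put $J=11000\,\kappa^2N^3$. Then, for a universal $C$,*
$$b_J(\mathcal P)^2\le C\big(R^Q_{n,m}(\mathcal P)+1/N\big). \tag{5}$$
*If moreover $\mu^Q\in\mathcal P_0$ for every $\mu\in\mathcal P_0$, then*
$$b_J(\mathcal P)^2\le C\big(R_{n,m}(\mathcal P)+q^2+1/N\big). \tag{6}$$

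### 3.2. The rate for a general class of laws

We require the recording to be accurate and of polynomial length.

$H_Q$ For some $A\ge1$ and all large $n$, the map $Q=Q_n$ takes at most $\exp(n^A)$ values and satisfies $q\le n^{-1/A}$.

Such maps exist under mild conditions. Let $\mathbb X$ be a Hilbert space, and let $\Pi_k$ be the projection on the first $k$ vectors of an orthonormal basis. Suppose that, for some $L,\gamma>0$, every law of $\mathcal P$ satisfies
$$\mathbb E\|X-\Pi_kX\|^2\le L(k+1)^{-2\gamma},\qquad k\ge0. \tag{7}$$
It then suffices to round $\Pi_nX$ to a $1/n$-net of the ball of radius $n$ in the range of $\Pi_n$.

We call a positive nonincreasing sequence $(u_n)$ *logarithmic* if $\inf_n u_{n^2}/u_n>0$. The rates of [5] under Assumption $H_{X,L}$ are of this kind.

**Theorem 3.** *Assume $H_{\rm mix}$ and $H_Q$.*

*(i) If the sequences $R_n^*(\mathcal P)$ and $b_n(\mathcal P)$ are logarithmic, then, for large $n$ and uniformly in $m\ge0$,*
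$$R^{Q}_{n,m}(\mathcal P)\asymp R_n^*(\mathcal P)+b_{n+m}(\mathcal P)^2 .$$

*(ii) For every logarithmic sequence $(r_n)$, with no condition on $R_n^*$ or $b_n$,*
$$R^{Q}_{n,0}(\mathcal P)=O(r_n)\iff R_n^*(\mathcal P)=O(r_n)\ \text{ and }\ b_n(\mathcal P)^2=O(r_n).$$

*If $\mathcal P_0$ contains the images of its members by the maps $Q_n$, both statements also hold for exactly observed curves.*

The two terms play different roles. Only responses reduce the first, whereas every curve, with or without a response, reduces the second.

**Remark 1.** For some classes the second term is negligible. Take all Gaussian laws satisfying (7). Each is within $O(k^{-\gamma})$, for $W_2$, of a law described by a bounded vector of $k+k^2$ parameters. By (2), $b_J$ decays polynomially. By (4), a single estimator then attains the order $R_n(\mu)$ at every such law for which $R_n(\mu)$ is logarithmic.

**Remark 2.** Some limit on the information carried by one curve is needed. Let $\mathcal P_0$ consist of the Dirac masses on the unit ball of an infinite-dimensional Hilbert space. Then $b_J(\mathcal P)$ does not tend to zero. Yet, with exact curves, the empirical c.d.f. at each of the two atoms has risk $O(1/n)$.

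## 4. Curves generated by an unknown Lipschitz map

Let $\mathbb X=\mathbb H$ be a Hilbert space with orthonormal basis $(\psi_j)_{j\ge1}$. Let
$$W=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\psi_j,\qquad \lambda_j\asymp j^{-2a},\quad a>1/2,$$
where the $\xi_j$ are independent standard normal variables. Fix $L>0$ and $0<\gamma\le a-1/2$. Let $\mathcal G$ be the class of laws of $X=T(W)$, where $T:\mathbb H\to\mathbb H$ is $L$-Lipschitz and $X$ satisfies (7) in the basis $(\psi_j)$.

This models the output of an unknown stable system driven by Gaussian noise. For large $L$, the class contains the law of $W$. In this section the curves are observed exactly, and $H_{\rm mix}$ is not assumed.

**Theorem 4.** *The following bounds hold for large $n$, uniformly in $m\ge0$.*

*(i) For $\mathcal F=\mathcal F_\beta^\infty$, we have $R_n^*(\mathcal G)\asymp(\ln n)^{-(2a+1)\beta}$ and*
$$R_{n,m}(\mathcal G)\asymp(\ln n)^{-(2a+1)\beta}+\big(\ln(n+m)\big)^{-2a\beta}.$$

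*(ii) For $\mathcal F=\mathcal F_\beta$, put $\tau=\max\{2a\beta,\ (2a+1)\beta/(1+\beta)\}$. Then $R_n^*(\mathcal G)\lesssim(\ln n)^{-\tau}$ and*
$$\big(\ln(n+m)\big)^{-2a\beta}\lesssim R_{n,m}(\mathcal G)\lesssim(\ln n)^{-\tau}+\big(\ln(n+m)\big)^{-2a\beta}.$$

*In particular, $R_{n,0}(\mathcal G)\asymp(\ln n)^{-2a\beta}$ for both classes.*

TABLE 1. *Rates over $\mathcal F_\beta^\infty$. Line (a) is the small ball rate of [5] for $W$. Lines (b) and (c) are minimax rates over $\mathcal G$.*

| | General $a$ | Brownian motion ($a=1$) |
|---|---|---|
| (a) Small ball rate | $(\ln n)^{-(2a-1)\beta}$ | $(\ln n)^{-\beta}$ |
| (b) Unknown law, $m=0$ | $(\ln n)^{-2a\beta}$ | $(\ln n)^{-2\beta}$ |
| (c) Known law | $(\ln n)^{-(2a+1)\beta}$ | $(\ln n)^{-3\beta}$ |

Polynomially many unlabelled curves leave line (b) unchanged. Line (c) is reached if and only if $\ln(n+m)\gtrsim(\ln n)^{1+1/(2a)}$.

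**Corollary 1.** *Let $\mathbb H$ be an infinite-dimensional separable Hilbert space. Take $\mathcal F=\mathcal F_\beta$ with $\beta<1$, or $\mathcal F=\mathcal F_\beta^\infty$ with $\beta\le1$. Let $m$ grow at most polynomially in $n$. There are no estimators $\widehat F_n$ and constant $C$ such that*
$$\sup_{F\in\mathcal F}\mathbb E\|\widehat F_n-F\|_\mu^2\le C\,R_n(\mu)$$
*for all laws $\mu$ and all large $n$.*

Indeed, such estimators would give $R_{n,m}(\mathcal G)\le CR_n^*(\mathcal G)$. For $\mathcal F_\beta^\infty$, this contradicts Theorem 4(i). For $\mathcal F_\beta$, choose $1/2<a<1/(2\beta)$. Then $\tau>2a\beta$, and Theorem 4(ii) gives the contradiction.

## Concluding remarks

- For the pointwise risk, the procedure of [5] only needs empirical small ball probabilities. For the integrated risk, under the assumptions of Theorem 3, the relevant quantity is the entropy of the class of laws for $\delta$.
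- The estimator uses $\mathcal P$ and $\beta$ and searches over large nets. We make no claim about its computational cost.
- Theorems 1 and 2 hold for all rates. When the rates are polynomial in $n$, however, the upper and lower bounds need not match.

## 5. Proofs

### 5.1. Preliminary results

We use the following consequence of greedy selection. If an entropy number of order $J$ exceeds $\eta$, then the set contains more than $\exp(J)$ points at mutual distances larger than $\eta$.

**Lemma 1.**

*(a) Inequality (2) holds. More precisely, $\delta(\mu,\nu)^2\le\mathbb E[1\wedge d(X,X')^{2\beta}]$ for every coupling $(X,X')$ of $\mu$ and $\nu$.*

*(b) For $F,G\in\mathcal F$, we have $\big|\,\|F-G\|_\mu-\|F-G\|_\nu\big|\le2\delta(\mu,\nu)$. Hence $|e_J(\mu)-e_J(\nu)|\le2\delta(\mu,\nu)$.*

*(c) Under $H_{\rm mix}$, $b_{3J+1}(\mathcal P)\le b_J(\mathcal P_0)+\exp(-J/2)$.*

*Proof.* (a) The upper bounds follow from the Minkowski and Jensen inequalities. If $g\in\mathcal L$, then $h=\sqrt{(1+g)/2}$ belongs to $\mathcal L$, and
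$$\tfrac12\Big|\int g\,d(\mu-\nu)\Big|=\big|\,\|h\|_\mu^2-\|h\|_\nu^2\big|\le2\delta(\mu,\nu).$$

(b) The function $x\mapsto\|F^x-G^x\|_D/2$ belongs to $\mathcal L$.

(c) We have $\|g\|_{t\mu+(1-t)\mu'}^2=t\|g\|_\mu^2+(1-t)\|g\|_{\mu'}^2$. Moving each of $\mu$ and $\mu'$ by at most $\eta$ therefore moves the mixture by at most $\eta$. Changing $t$ by $\varepsilon$ moves it by at most $\sqrt\varepsilon$. Use a net of $\mathcal P_0$ for each component, and a regular grid of $\lceil\exp(J)\rceil$ values for $t$. □

Divide $[0,1)$ into $M$ equal half-open intervals. Let $P_MF^x$ equal the mean of $F^x$ on each interval, $0$ on $(-\infty,0)$, and $1$ on $[1,\infty)$. It is the c.d.f. of a law on $M+1$ points. Averaging contracts both $\|\cdot\|_D$ and the supremum norm, so $P_M$ maps $\mathcal F$ into itself. The oscillations of $F^x$ on the intervals sum to at most one, so
$$\|F^x-P_MF^x\|_D^2\le1/M. \tag{8}$$

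The next lemma is the classical entropy bound for a known law; see Yang and Barron [21].

**Lemma 2.** *For $n\ge1$ and $J=4n\ln(n+1)$, we have $e_J(\mu)^2\le16R_n(\mu)+8/n$.*

*Proof.* Let $2/\sqrt n<\eta<e_J(\mu)$. Take more than $\exp(J)$ elements of $\mathcal F$ at mutual distances larger than $\eta$, and apply $P_n$ to them. By (8), the images are at mutual distances larger than $\eta-2/\sqrt n$.

Under these hypotheses the law of the $X_i$ is fixed, and each $Y_i$ takes at most $n+1$ values. The mutual information between a uniform hypothesis and the sample is thus at most $n\ln(n+1)$. By Fano's inequality, every test errs with probability at least $1/2$. Hence $R_n(\mu)\ge\frac12(\eta/2-1/\sqrt n)^2$, which gives the claim. □

### 5.2. Proof of Theorem 1

**Step 1. Selection of the law.** Let $\bar U$ be the mean of $N_1$ independent copies of a $[0,1]$-valued variable with expectation $u$. We use the relative entropy form of Hoeffding's inequality [11, Theorem 1]. Since the divergence between Bernoulli laws of parameters $v$ and $u$ is at least $(\sqrt v-\sqrt u)^2$, it gives
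$$\mathbb P\big(|\sqrt{\bar U}-\sqrt u|\ge t\big)\le2\exp(-N_1t^2).$$

Apply this to the variables $g_{kl}(Z_i)^2$, with $N_1=N-n_1\ge N/3$. Put
$$S=\max_{k,l}\big|\,\|g_{kl}\|_{\widetilde\mu}-\|g_{kl}\|_\mu\big| .$$
A union bound and the inequality $\delta(\mu,\mu^Q)\le q$ give $\mathbb ES^2\le C(q^2+J'/N)$.

Let $\eta=b_{J'}(\mathcal P)+1/n$, and choose $k^*$ with $\delta(\mu_{k^*},\mu)\le\eta$. The selection criterion is at most $\eta+S$ at $k^*$, hence also at $\widehat k$. Using the function $g_{\widehat kk^*}$, we obtain $\delta(\mu_{\widehat k},\mu_{k^*})\le4(\eta+S)$. Therefore
$$\mathbb E\,\delta(\mu_{\widehat k},\mu)^2\le C\big(\eta^2+q^2+J'/N\big). \tag{9}$$

**Step 2. Selection of the c.d.f.** We condition on $\widehat k$, which is independent of the first $n_1$ pairs. For $G\in\mathcal C_{\widehat k}$, let
$$U_G=\|\mathbf 1_{\{Y\le\cdot\}}-G^{QX}\|_D^2-\|\mathbf 1_{\{Y\le\cdot\}}-F^X\|_D^2,\qquad r(G)=\mathbb E\|G^{QX}-F^X\|_D^2 .$$
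Then $|U_G|\le1$, $\mathbb EU_G=r(G)$ and $\mathbb EU_G^2\le4r(G)$. Since $\exp(-t)\le1-t+t^2$ for $|t|\le1$,
$$\mathbb E\exp(-U_G/8)\le\exp(-r(G)/16).$$

Let $\bar U_G$ be the empirical mean of $U_G$ over the first $n_1$ pairs. Jensen's inequality and the preceding bound give
$$\mathbb E\max_{G\in\mathcal C_{\widehat k}}\big(r(G)/2-\bar U_G\big)\le8J/n_1 .$$
As $\widehat G$ minimizes $\bar U_G$, it follows that $\mathbb E\,r(\widehat G)\le2\min_Gr(G)+16J/n_1$.

By Lemma 1(b),
$$\min_{G\in\mathcal C_{\widehat k}}r(G)^{1/2}\le q+e_J(\mu)+1/n+4\delta(\mu_{\widehat k},\mu).$$
Together with (9), this proves (3). Inequality (4) follows from Lemma 2, applied with sample size $\lfloor\sqrt n\rfloor$. □

### 5.3. Proof of Theorem 2

The response will be generated by a function that separates two laws $\mu_\theta$ and $\mu_{\theta'}$. A good estimate of this function separates them too. We construct a prior under which no function computed from the data can do so.

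The prior is chosen by a variational argument. It is related to the pinning arguments of Montanari [18] and of Raghavendra and Tan [19].

**Step 1. Choice of the prior.** Put $s=\eta^4/(864N\kappa)$, so that $s\le1$ and $\ln|\Theta|\ge4\kappa/s$. For a probability vector $p$ on $\Theta$, let $H(p)$ be its entropy, and define
$$\bar\mu_p=\sum_\theta p_\theta\mu_\theta^Q,\qquad \Psi(p)=\mathrm{KL}(\bar\mu_p\|\pi)+sH(p).$$
By (c) and convexity, the first term of $\Psi$ lies in $[0,\kappa]$. It is continuous in $p$ by dominated convergence. From now on, $p$ is a maximizer of $\Psi$.

Comparison with the uniform vector gives $H(p)\ge\ln|\Theta|-\kappa/s$. On the other hand, with $p^*=\max_\theta p_\theta$,
$$H(p)\le\ln2+(1-p^*)\ln|\Theta| .$$
Thus $p^*\ln|\Theta|\le2\kappa/s$, and so
$$p^*\le1/2. \tag{10}$$

**Step 2. An information inequality.** Let $\theta$ have law $p$. Let $O$ be *any* random element defined jointly with $\theta$, and let $p_O$ be the conditional law of $\theta$ given $O$. Since $\mathbb E\bar\mu_{p_O}=\bar\mu_p$,
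$$\mathbb E\,\mathrm{KL}(\bar\mu_{p_O}\|\pi)=\mathrm{KL}(\bar\mu_p\|\pi)+\mathbb E\,\mathrm{KL}(\bar\mu_{p_O}\|\bar\mu_p).$$
Moreover, $H(p)-\mathbb EH(p_O)$ is the mutual information $I(\theta;O)$. Maximality gives $\mathbb E\Psi(p_O)\le\Psi(p)$, that is,
$$\mathbb E\,\mathrm{KL}(\bar\mu_{p_O}\|\bar\mu_p)\le s\,I(\theta;O). \tag{11}$$

**Step 3. The hypotheses.** For $\theta\ne\theta'$, use (a) to choose $g_{\theta\theta'}\in\mathcal L$ with
$$\big|\,\|g_{\theta\theta'}\|_{\mu_\theta}-\|g_{\theta\theta'}\|_{\mu_{\theta'}}\big|\ge\eta .$$
Put $g_{\theta\theta}=0$. Draw $\theta$ and $\theta'$ independently from $p$, and write $g=g_{\theta\theta'}$.

Let the curves have law $\nu_{\theta\theta'}$, and let $Y\in\{0,1\}$ satisfy $\mathbb P(Y=0\mid X=x)=g(x)$. Then $F^x=g(x)$ on $[0,1)$, so $F\in\mathcal F_\beta^\infty$.

Consider a $Q$-estimator with maximal risk $\mathcal R$. Integrating it over $D$ and truncating to $[0,1]$ gives a function $\widehat g\circ Q$ such that
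$$\mathbb E\|\widehat g\circ Q-g\|^2_{\nu_{\theta\theta'}}\le\mathcal R. \tag{12}$$
Here and below, expectations include the prior.

**Step 4. The estimate does not separate the two laws.** Let $\epsilon\in\{-1,1\}$ be the sign of $\int\widehat g^{\,2}\,d(\mu_\theta^Q-\bar\mu_p)$, and take
$$O=(Z_1,\dots,Z_N,\ Y_1,\dots,Y_n,\ \epsilon).$$
By (c), the mutual information between $(\theta,\theta')$ and $(Z_1,\dots,Z_N)$ is at most $N\kappa$. The other $n+1$ coordinates of $O$ are binary. Hence
$$I(\theta;O)\le N\kappa+(n+1)\ln2\le3N\kappa .$$

Both $\epsilon$ and $\widehat g$ are functions of $O$. We condition on $O$, and then apply Pinsker's inequality and (11):
$$\mathbb E\Big|\int\widehat g^{\,2}\,d(\mu_\theta^Q-\bar\mu_p)\Big|=\mathbb E\Big[\epsilon\int\widehat g^{\,2}\,d(\bar\mu_{p_O}-\bar\mu_p)\Big]\le\sqrt{3sN\kappa/2}.$$
The same argument applies to $\theta'$. With $V=\|\widehat g\circ Q\|_{\mu_\theta}$ and $V'=\|\widehat g\circ Q\|_{\mu_{\theta'}}$, we get
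$$\mathbb E(V-V')^2\le\mathbb E|V^2-V'^2|\le\sqrt{6sN\kappa}=\eta^2/12. \tag{13}$$

**Step 5. Conclusion.** By (10), the event $\{\theta\ne\theta'\}$ has probability at least $1/2$. On this event,
$$\eta\le\|\widehat g\circ Q-g\|_{\mu_\theta}+\|\widehat g\circ Q-g\|_{\mu_{\theta'}}+|V-V'| .$$
Square this inequality and take expectations. By (b), (12) and (13),
$$\eta^2/2\le3\mathcal R/w+\eta^2/4 .$$
Hence $\mathcal R\ge w\eta^2/12$. □

### 5.4. Proofs of Proposition 1 and Theorem 3

**Proposition 1.** Put $J_0=3456\kappa^2N^3$ and $\eta=b_{J_0}(\mathcal P_0)/2$. Suppose first that $\eta\ge N^{-1/2}$. Then $\mathcal P_0$ contains a family satisfying condition (a) of Theorem 2, with $\ln|\Theta|\ge J_0\ge3456\kappa^2N/\eta^4$.

Take $\nu_{\theta\theta'}=(\mu_\theta+\mu_{\theta'})/2$ and $w=1/2$. Condition (c) holds with $\pi$ uniform on the range of $Q$. Theorem 2 gives $\eta^2\le24R^Q_{n,m}(\mathcal P)$.

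In all cases, therefore, $\eta^2\le24R^Q_{n,m}(\mathcal P)+1/N$. Lemma 1(c) yields (5).

For (6), apply the same argument to $\mathcal P_0^Q=\{\mu^Q:\mu\in\mathcal P_0\}\subset\mathcal P_0$, with the identity as recording map. These laws are carried by the range of $Q$, so (c) still holds. Conclude with $b_{J_0}(\mathcal P_0)\le b_{J_0}(\mathcal P_0^Q)+q$. □

**Theorem 3.** By iteration, a logarithmic sequence satisfies $u_{\lfloor n^t\rfloor}\asymp u_n$ for each fixed $t>0$, and $u_n\gtrsim(\ln n)^{-C}$ for some $C$. Under $H_Q$, the terms $q^2$, $1/N$ and $\ln n/\sqrt n$ are negligible with respect to such a sequence.

The upper bounds in (i) and (ii) thus follow from (4). For the lower bounds, we have $R^Q_{n,m}(\mathcal P)\ge R_n^*(\mathcal P)$. Moreover, (5) gives
$$b_{11000N^{2A+3}}(\mathcal P)^2\le C\big(R^Q_{n,m}(\mathcal P)+1/N\big).$$
In case (i), the left side has the order of $b_N(\mathcal P)^2$, and $1/N\lesssim R_n^*(\mathcal P)$.

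In case (ii), take $m=0$ and $n=\lfloor J^{1/(2A+4)}\rfloor$, with $J$ a large integer. By monotonicity, $b_J(\mathcal P)^2\lesssim r_n\asymp r_J$.

For exactly observed curves, use (6) in place of (5). □

### 5.5. Proof of Theorem 4

In this section, constants may depend on $\beta$, $L$, $\gamma$ and $(\lambda_j)$.

#### 5.5.1. Upper bounds

For $\beta=1$, the following approximation bound is that of Liu [14, Proposition 2]. We include the argument.

**Lemma 3.** *For each integer $k\ge1$, there is a space $V_k$ of square-integrable functions of $W$, with $\dim V_k\le\exp(Ck)$, which has the following property. If $\mathbb K$ is a separable Hilbert space and $f:\mathbb H\to\mathbb K$ satisfies $\|f(x)-f(x')\|\le\|x-x'\|^\beta$, then the squared $L^2$ distance from $f(W)$ to $V_k\otimes\mathbb K$ is at most*
$$C\big\{k^{-2a-1}\min(k,\dim\mathbb K)\big\}^\beta .$$

*Proof.* Let $\omega(u)=\min(u^{2a},u^{a-1/2})$ and $\omega_j=\omega(j/k)$. Let $V_k$ be spanned by the normalized Hermite products in $(\xi_j)$ whose multi-index $\alpha$ satisfies $\sum_j\omega_j\alpha_j\le k$. Then
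$$\ln\dim V_k\le k-\sum_j\ln\big(1-\exp(-\omega_j)\big)\le k-k\int_0^\infty\ln\big(1-\exp(-\omega(u))\big)\,du\le Ck .$$

Take first $\beta=1$, and suppose that $f$ depends on finitely many coordinates. Its Hermite coefficients satisfy
$$\sum_\alpha\Big(\sum_j\omega_j\alpha_j\Big)\|f_\alpha\|^2=\sum_j\omega_j\lambda_j\,\mathbb E\|\partial_jf(W)\|^2 .$$
Almost everywhere, $\|\partial_jf\|\le1$ and $\sum_j\|\partial_jf\|^2\le\dim\mathbb K$. Also $\sum_j\omega_j\lambda_j\le Ck^{1-2a}$ and $\sup_j\omega_j\lambda_j\le Ck^{-2a}$. The right side is therefore at most $Ck^{-2a}\min(k,\dim\mathbb K)$.

Every omitted index has weight larger than $k$, which gives the bound. A general Lipschitz $f$ is the $L^2$ limit of its conditional expectations given finitely many coordinates, and these are again 1-Lipschitz.

For $\beta<1$, put $\varepsilon^2=k^{-2a-1}\min(k,\dim\mathbb K)$. On a maximal $\varepsilon$-separated subset of $\mathbb H$, the map $f$ is $\varepsilon^{\beta-1}$-Lipschitz. Its Kirszbraun extension from this subset is uniformly within $2\varepsilon^\beta$ of $f$. Apply the Lipschitz case to this extension. □

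We also use a volume bound. A set lying within $\varepsilon$ of a ball of radius $B$ in a $p$-dimensional subspace is covered, at radius $4\varepsilon$, by at most $(1+2B/\varepsilon)^p$ of its own points.

*Entropy of the laws.* Let $K=\lceil k^{a/\gamma}\rceil$. By Lemma 3 with exponent one and by (7), each $T(W)$ is within $Ck^{-a}$, in $L^2$, of the ball of radius $\sqrt L$ in $V_k\otimes\Pi_K\mathbb H$. The $L^2$ distance dominates $W_2$. By (2) and the volume bound, $b_J(\mathcal G)\le Ck^{-a\beta}$ as soon as $J\ge\exp(C'k)$. Thus
$$b_J(\mathcal G)^2\lesssim(\ln J)^{-2a\beta}. \tag{14}$$

*Entropy of the targets.* Let $\mu$ be the law of $T(W)$. For $F\in\mathcal F_\beta$, the map $x\mapsto P_MF^{T(x)}$ is $\beta$-Hölder with values in an $M$-dimensional space. For $F\in\mathcal F_\beta^\infty$, each of its $M$ step values is a scalar $\beta$-Hölder function, and we apply Lemma 3 to each.

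Let $M$ be at most a fixed power of $k$, and let $J\ge\exp(C'k)$. With (8), we obtain
$$e_J(\mu)^2\lesssim\frac1M+\begin{cases}k^{-(2a+1)\beta}&\text{for }\mathcal F_\beta^\infty,\\ \{k^{-2a-1}\min(k,M)\}^\beta&\text{for }\mathcal F_\beta.\end{cases}$$
Take $M=\lceil k^{2a+1}\rceil$ in the first case. In the second, take the better of this value and $M=\lceil k^{(2a+1)\beta/(1+\beta)}\rceil$. Uniformly in $\mu\in\mathcal G$, this bounds $e_J(\mu)^2$ by $C(\ln J)^{-(2a+1)\beta}$ and by $C(\ln J)^{-\tau}$, respectively.

All the upper bounds now follow from (3) and (14), with $Q=\mathrm{id}$, $J=\sqrt n$ and $J'=\sqrt N$. For $R_n^*(\mathcal G)$, apply (3) to the classes $\{\mu\}$.

#### 5.5.2. Lower bound due to the unknown law

We identify $\mathbb R^\ell$ with $\Pi_\ell\mathbb H$. If $\zeta$ is standard normal in $\mathbb R^\ell$, Anderson's inequality and the chi-square Chernoff bound give
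$$\sup_y\mathbb P\big(|\zeta-y|\le\sqrt\ell/2\big)\le\exp(-\ell/4). \tag{15}$$
The other Gaussian inequalities used below can be found in [20].

Put $k=\lceil2\log_2N\rceil$ and $\ell=\lceil k\ln^2k\rceil$. We use the tensor map of [14],
$$v(z)=\bigotimes_{j=1}^k(\cos z_j,\sin z_j)\in\mathbb R^{2^k},\qquad z\in\mathbb R^k .$$
It has unit norm and orthonormal partial derivatives. If $U$ is uniform on $[0,2\pi]^k$, then $\mathbb E\,v(U)v(U)^\top=2^{-k}I$.

**Step 1. Random Lipschitz maps.** Let $G$ be an $\ell\times2^k$ matrix with independent $\mathcal N(0,1/\ell)$ entries. Let $\mathcal S$ be the set of all unit vectors $v(z)$ and $\sum_jt_j\partial_jv(z)$, with $|t|=1$.

Each $\partial_jv$ is a translate of $v$, hence 1-Lipschitz. So $\mathcal S$ has $\varepsilon$-covering number at most $(Ck/\varepsilon)^{2k}$ for $\varepsilon\le1$. The Sudakov–Fernique and Dudley inequalities give, for large $N$,
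$$\mathbb E\sup_{u\in\mathcal S}|Gu|\le1+C\sqrt{k\ln k/\ell}\le2 .$$
Call $G$ *good* if this supremum is at most $4$. This happens with probability at least $1/2$. For good $G$, the map $z\mapsto Gv(z)$ is bounded by $4$ and is 4-Lipschitz.

**Step 2. Many separated images.** Fix a good matrix $G'$, and put
$$\phi_{G'}(y)=\min\big\{1,\ 4\operatorname{dist}\big(y,G'v(\mathbb R^k)\big)\big\},\qquad \Lambda_{G'}(G)=\mathbb E_U\,\phi_{G'}(Gv(U)).$$
The set $G'v(\mathbb R^k)$ is covered by $(C\sqrt k)^k$ balls of radius $1/4$. For fixed $z$, the vector $Gv(z)$ has law $\mathcal N(0,I/\ell)$. By (15), for large $N$,
$$\mathbb E\Lambda_{G'}(G)\ge1-(C\sqrt k)^k\exp(-\ell/4)\ge3/4 .$$

The function $\Lambda_{G'}$ is $4\cdot2^{-k/2}$-Lipschitz for the Hilbert–Schmidt norm. Gaussian concentration gives
$$\mathbb P\big(\Lambda_{G'}(G)\le1/2\big)\le\exp(-\ell\,2^k/512).$$
For large $N$, we can therefore choose successively $\lceil\exp(2^k)\rceil$ good matrices $G_\theta$ such that $\Lambda_{G_{\theta'}}(G_\theta)>1/2$ whenever $\theta'$ precedes $\theta$. Indeed, at each stage the earlier choices exclude a set of probability less than $1/2$.

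**Step 3. Application of Theorem 2.** Let $\Phi$ be the standard normal c.d.f. From disjoint groups of coordinates of $W$, define
$$B=\min(1,\max(0,\xi_1)),\qquad U=\big(2\pi\Phi(\xi_{j+1})\big)_{j\le k},\qquad \zeta=(\xi_{k+1+j})_{j\le\ell}.$$
Put $r=c_0k^{-a}$ and $\sigma=r\ell^{-a-1}$. Let $\mu_\theta$ and $\nu_{\theta\theta'}$ be the respective laws of
$$rG_\theta v(U)+\sigma\zeta\qquad\text{and}\qquad r\big\{(1-B)G_\theta+BG_{\theta'}\big\}v(U)+\sigma\zeta .$$

As a function of $W$, the second vector has Lipschitz constant at most $C(rk^a+\sigma\ell^a)$. This is at most $L$ if $c_0$ is small. The vector lies in $\Pi_\ell\mathbb H$, and its second moment is at most $17r^2$. Since $\gamma<a$, we have $17r^2\le L\ell^{-2\gamma}$ for large $N$. Thus (7) holds, and $\nu_{\theta\theta'}\in\mathcal G$.

We check the three conditions of Theorem 2, with $Q=\mathrm{id}$.

- For (a), let $\theta'$ precede $\theta$. The function $g(x)=(r/4)^\beta\phi_{G_{\theta'}}(\Pi_\ell x/r)$ belongs to $\mathcal L$. Without the term $\sigma\zeta$, its norm would be at least $(r/4)^\beta/2$ under $\mu_\theta$, and zero under $\mu_{\theta'}$. That term changes each norm by at most $(\sigma\sqrt\ell)^\beta=o(r^\beta)$. So (a) holds with $\eta=(r/4)^\beta/4$.
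- Condition (b) holds with $w=\mathbb P(\xi_1\ge1)$.
- Condition (c) holds with $\pi=\mathcal N(0,\sigma^2I_\ell)$ and $\kappa=8r^2/\sigma^2=8\ell^{2a+2}$, by convexity of the divergence.

Finally, $\ln|\Theta|\ge2^k\ge N^2$, whereas $\kappa^2/\eta^4$ is bounded by a power of $\ln N$. For large $N$, Theorem 2 gives
$$R_{n,m}(\mathcal G)\gtrsim\eta^2\asymp(\ln N)^{-2a\beta}$$
for both classes $\mathcal F$.

#### 5.5.3. Lower bound for a known law

We use bumps supported by Voronoi-type cells, as in [6], together with the exponential shifts of Miller, Peng and Xu [17].

Let $k=\lceil4\ln(2n)\rceil$, $r=c_0k^{-a}$ and $\xi=(\xi_1,\dots,\xi_k)$. Take $X=r\xi$. Since $\gamma\le a-1/2$, the law of $X$ belongs to $\mathcal G$ if $c_0$ is small.

Put $h=\sqrt k/8$ and $t=h/(4k)$. Let $y_1,\dots,y_M$, with $M\le33^k$, be an $h$-net of the ball $\{|y|\le2\sqrt k\}$. This ball has probability at least $3/4$ under the law of $\xi$. Let $E_1,\dots,E_M$ be independent exponential variables with mean $t$. Define
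$$s_0(y)=-2h,\qquad s_i(y)=E_i-|y-y_i|,\qquad u_i(y)=\tfrac12\Big(s_i(y)-\max_{0\le l\le M,\ l\ne i}s_l(y)\Big)_+$$
for $1\le i\le M$. The functions $u_i$ are 1-Lipschitz, and the cells $\{u_i>0\}$ are disjoint.

Fix $y$ in the ball. The largest of $s_1(y),\dots,s_M(y)$ exceeds $s_0$ by at least $h$. For every real $u$, we have $\mathbb P(E_i>u+t)\ge\exp(-1)\,\mathbb P(E_i>u)$. Conditioning on the other shifts and summing over $i$ gives
$$\mathbb P\big(\max_iu_i(y)\ge t/2\big)\ge\exp(-1).$$
Also $\mathbb P(\max_iE_i>h)\le33^k\exp(-4k)$, which tends to zero. For large $n$, we may therefore fix the shifts so that $\max_iE_i\le h$ and
$$\mathbb P\big(\max_iu_i(\xi)\ge t/2\big)\ge1/4 .$$
Each cell is then contained in a ball of radius $3h$. By (15), it has probability at most $1/(2n)$.

For $\omega$ uniform on $\{0,1\}^M$, let
$$g_\omega(x)=r^\beta\min\Big\{t/2,\ \max_i\omega_iu_i(\Pi_kx/r)\Big\}^\beta .$$
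This function belongs to $\mathcal L$. Generate $Y\in\{0,1\}$ with $\mathbb P(Y=0\mid X=x)=g_\omega(x)$.

With probability at least $1/8$, a new curve $X'$ satisfies $u_i(X'/r)\ge t/2$ for some $i$, and none of $X_1/r,\dots,X_n/r$ lies in the $i$-th cell. On this event, $\omega_i$ is independent of the data, and $g_\omega(X')$ has conditional variance $(rt/2)^{2\beta}/4$. Hence
$$R_n^*(\mathcal G)\ge\tfrac1{32}(rt/2)^{2\beta}\asymp(\ln n)^{-(2a+1)\beta}.$$
Since $R_{n,m}(\mathcal G)\ge R_n^*(\mathcal G)$, this completes the proof of Theorem 4. □
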